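\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathcal E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Sharp Exploitability Barrier for Major-Minor Mean Field Games\\
with Hidden Actions and Perfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms for discrete-time major-minor mean field games (M3FGs)
seek policies of small exploitability, which presupposes that such policies
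exist. We determine exactly how small an exploitability can be guaranteed in
finite-state, finite-horizon M3FGs with continuous data and total rewards in
$[0,1]$, when all players have perfect recall. If the major player's actions
are observed at once, an exact equilibrium exists. If they are observed even
one step late, or never, then minor and major exploitabilities
$(\varepsilon,\varepsilon^0)$ can be guaranteed if and only if
$\varepsilon+\varepsilon^0\ge 1$. Thus a $1/2$-equilibrium always exists,
while for each $\varepsilon<1/2$ some game with smooth data has no
$\varepsilon$-equilibrium. The lower bound also covers Markov policies, whose
existence problem was left open by Cui et al.\ (2024). For the $N$-player
versions of our games, we show that the best total exploitability of symmetric
Markov policies drops from nearly one to nearly zero as their Lipschitz
constant passes the order $\sqrt N$.
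\end{abstract}

\section{Introduction}

Mean field games (MFGs) make large stochastic games tractable by replacing
many similar players with their state distribution, the mean field (MF)
\citep{lasry2007,huang2006}. In discrete time, equilibria exist under mild
continuity assumptions \citep{saldi2018}, and many algorithms have been
developed to learn them; see \citet{perrin2020} for fictitious play and
\citet{guo2026} for a recent overview. Their usual measure of progress is
exploitability, the largest gain from a unilateral deviation. Existence
theorems justify this measure, since they guarantee that it can be brought to
zero.

Less is known when a major player influences the entire population
\citep{huang2010,nourian2013}. In continuous time, existence has been shown
under structural restrictions \citep{carmona2016} or locally in time
\citep{meynard2026,mou2026}. In discrete time, \citet{cui2024} introduced
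major-minor MFGs (M3FGs) with Markov policies, which react to the current MF
and major state. They showed that equilibria in equi-Lipschitz policy classes
are $\mathcal O(1/\sqrt N)$-Nash in the $N$-player game, and that
continuous-time fictitious play drives the total exploitability to zero under
monotonicity and further assumptions. They left existence in general open.
The Markov restriction is a natural suspect for the difficulty.
\citet{hofer2025} obtain Markov perfect MF equilibria for short horizons, and
recursive equilibria can fail to exist in economies with aggregate shocks
\citep{krebs2004}. Under exogenous common noise, however, it suffices to let
players remember the past \citep{bergin1992}. We show that with a strategic
major player, no amount of memory suffices.

The obstruction is a discontinuity of information: an arbitrarily small effect
of a hidden action on the MF reveals that action completely. Such
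discontinuities are known to destroy exact equilibria of games with continuous
actions \citep{harris1995}. The closest example we know is that of
\citet[Example~1]{greinecker2026}, where one player observes the product of
her own action and her opponent's. Our signal uses the same device. Their
example has no Nash equilibrium, but it has $\varepsilon$-equilibria for all
$\varepsilon>0$. Well-known games without approximate equilibria rely instead
on discontinuous payoffs \citep{sion1957} or on measurability constraints over
a continuum of types \citep{hellman2014,simon2018}. In our games all state and
action spaces are finite, the data are smooth, and policies are arbitrary
functions.

Our main result is an M3FG with total rewards in $[0,1]$ in which the minor
and major exploitabilities of \emph{every} pair of perfect-recall policies sum
to almost one. It requires only that the major player's actions are observed
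with a delay of at least one step. A matching upper bound identifies $1/2$ as
the optimal approximation guarantee, against $0$ without delay. We then extend
the lower bound to polynomial kernels and Lipschitz policies, and identify the
Lipschitz constant at which approximate Markov equilibria reappear in the
finite game. The proof builds a short interaction with a constant gap and
amplifies it through a contest, in which the distribution of scores is the
same under all policies although a single deviator can move far into its tail.

\section{Major-Minor Mean Field Games with Perfect Recall}\label{sec:model}

We first recall the model of \citet{cui2024} and then enlarge its policy
classes.

\textit{Notation: $\mathcal P(\mathcal S)$ denotes the probability measures on
a finite set $\mathcal S$, with the $L_1$ norm $\|\cdot\|$. We write
$x_{0:t}=(x_0,\dots,x_t)$, which is empty for $t<0$, and set $\sgn 0=1$.}

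\subsection{Finite Player Game}

There are $N$ minor players with finite state and action spaces
$\mathcal X,\mathcal U$, and one major player with finite spaces
$\mathcal X^0,\mathcal U^0$. Time runs over $t=0,\dots,T-1$. Initial states
are independent with laws $\mu_0$ and $\mu_0^0$, and $\mu^N_t$ is the
empirical distribution of the minor states. Under a symmetric pair
$(\pi,\pi^0)$ of \emph{Markov} policies, the game evolves by the conditionally
independent draws
\begin{align*}
u^i_t&\sim\pi_t(\cdot\mid x^i_t,x^0_t,\mu^N_t), &
x^i_{t+1}&\sim P(\cdot\mid x^i_t,u^i_t,x^0_t,u^0_t,\mu^N_t),\\
u^0_t&\sim\pi^0_t(\cdot\mid x^0_t,\mu^N_t), &
x^0_{t+1}&\sim P^0(\cdot\mid x^0_t,u^0_t,\mu^N_t).
\end{align*}
Players maximize the expected sums of their rewards
$r(x^i_t,u^i_t,x^0_t,u^0_t,\mu^N_t)$ and $r^0(x^0_t,u^0_t,\mu^N_t)$. We write
$\Ex_N(\pi,\pi^0)$ and $\Ex^0_N(\pi,\pi^0)$ for the largest gains that one
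minor player and the major player can obtain by switching to another Markov
policy.

\subsection{Mean Field Game}

In the limit we let every player remember all she has seen. Fix a \emph{delay}
$d\in\{0,1,\dots,\infty\}$ and define the private, major and public histories
\[
\xi_t=(x_{0:t},u_{0:t-1}),\qquad
\omega_t=(x^0_{0:t},u^0_{0:t-1}),\qquad
y_t=(x^0_{0:t},\mu_{0:t},u^0_{0:t-1-d}).
\]
For $d=0$ all past major actions are public. For $d=1$ all but the latest are
public, and for $d=\infty$ none are. \emph{Perfect-recall policies} are
arbitrary maps $\pi_t(u\mid\xi_t,y_t)$ and $\pi^0_t(u^0\mid\omega_t,y_t)$.

Given $\pi$ and a major history, the distribution $\Lambda_t$ of private
histories in the population is defined by $\Lambda_0=\mu_0$ and
\begin{equation}\label{eq:flow}
\Lambda_{t+1}(\xi_t,u,x')=\Lambda_t(\xi_t)\,\pi_t(u\mid\xi_t,y_t)\,
P(x'\mid x_t,u,x^0_t,u^0_t,\mu_t),
\end{equation}
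where $\mu_t$ is the marginal of $x_t$ under $\Lambda_t$. Hence $\Lambda_t$,
$\mu_t$ and $y_t$ are functions of $\pi$ and $\omega_t$. For given $\pi$ they
take finitely many values, so measurability plays no role. The major history
is generated by $\mu^0_0$, $\pi^0$ and $P^0$.

A single minor player who deviates to $\hat\pi$ leaves all this unchanged.
Conditionally on the entire major history, her private history has the law
$\hat\Lambda_t$ given by \eqref{eq:flow} with $\hat\pi$ in place of $\pi$ and
the same $\mu_t,y_t$. We denote her expected total reward by
$J(\hat\pi,\pi,\pi^0)$ and that of the major player by $J^0(\pi,\pi^0)$. For
Markov policies these are the objectives of \citet{cui2024}.

\begin{definition}
The minor and major exploitabilities of $(\pi,\pi^0)$ are
\[
\Ex=\sup_{\hat\pi}J(\hat\pi,\pi,\pi^0)-J(\pi,\pi,\pi^0),\qquad
\Ex^0=\sup_{\hat\pi^0}J^0(\pi,\hat\pi^0)-J^0(\pi,\pi^0),
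\]
with suprema over perfect-recall policies for the given delay. Their sum is
the total exploitability. The pair is an $\varepsilon$-equilibrium if
$\max(\Ex,\Ex^0)\le\varepsilon$.
\end{definition}

We call a policy \emph{$L$-Lipschitz} if its action distribution is
$L$-Lipschitz in the current MF when all other arguments are fixed. Deviations
are never required to be Lipschitz.

\section{Theoretical Analysis}\label{sec:results}

All games below satisfy the following assumption, which fixes the scale of
exploitability.

\begin{assumption}\label{ass}
The data $P,P^0,r,r^0$ are continuous in the MF. Under all policies, the total
reward of each player lies in $[0,1]$ almost surely.
\end{assumption}

\paragraph{Guarantees for all games.}
We begin with the upper bounds, proved in Appendix~\ref{app:upper}. Part (a)
is a standard fixed-point argument. Part (b) mixes a fixed action with a best
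response, an idea used for bimatrix games by \citet{daskalakis2009}.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[(a)]
\item If $d=0$ or $|\mathcal U^0|=1$, some perfect-recall pair has
$\Ex=\Ex^0=0$.
\item For every $d$ and every $p\in[0,1]$, some perfect-recall pair has
$\Ex\le p$ and $\Ex^0\le1-p$.
\end{enumerate}
\end{theorem}

\paragraph{The exploitability barrier.}
In terms of total exploitability, part (b) is no better than letting the major
player best respond to an arbitrary minor policy. Our main result shows that
nothing better is possible once there is any delay.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ and $d\in\{1,2,\dots,\infty\}$ there is an M3FG
$\Gamma_{\eta,d}$ satisfying Assumption~\ref{ass} in which every pair of
perfect-recall policies has
\begin{equation}\label{eq:main}
\Ex+\Ex^0\ge1-\eta .
\end{equation}
It has $|\mathcal U|=4$ and $|\mathcal U^0|=2$. For fixed $d$, the numbers
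$T$, $|\mathcal X|$ and $|\mathcal X^0|$ are $\mathcal O(\log^2(2/\eta))$. As
functions of the MF, $P$ is $C^\infty$, $r^0$ is affine, and $P^0$ and $r$ are
constant.
\end{theorem}

By Theorem~\ref{thm:upper}(a), no such example exists with exogenous common
noise in place of the major player. Together, the two theorems give the exact
worst case.

\begin{corollary}\label{cor:sharp}
Let $d\ge1$ and $\varepsilon,\varepsilon^0\in[0,1]$. Every M3FG satisfying
Assumption~\ref{ass} has a perfect-recall pair with $\Ex\le\varepsilon$ and
$\Ex^0\le\varepsilon^0$ if and only if $\varepsilon+\varepsilon^0\ge1$. In
particular, $\varepsilon$-equilibria always exist if and only if
$\varepsilon\ge1/2$.
\end{corollary}

\paragraph{Markov policies.}
Against a Markov pair, a minor player faces a Markov decision process (MDP)
with state $(x_t,x^0_t,\mu_t)$, and the major player faces one with state
$(x^0_t,\mu_t)$. Each has finitely many reachable states, so Markov deviations
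attain both suprema \citep[Chapter~4]{puterman1994}. This answers the
existence question of \citet{cui2024} negatively for their class of all Markov
policies.

\begin{corollary}\label{cor:markov}
The game $\Gamma_{\eta,\infty}$ has Lipschitz kernels and rewards, and every
Markov pair has total exploitability at least $1-\eta$ against Markov
deviations. It has no Markov $\varepsilon$-equilibrium (an
$\varepsilon$-M3FNE in their terminology) for $\varepsilon<(1-\eta)/2$.
\end{corollary}

In particular, the bound holds for the true exploitability of every iterate of
their projected fictitious play, with any partition of the simplex. This does
not contradict their convergence theorem, which assumes MF-independent kernels
and uses policies with $d=0$.

\paragraph{Polynomial kernels.}
The kernel in Theorem~\ref{thm:main} involves a smooth function that vanishes
on an interval. For Lipschitz policies this feature is not needed, and a
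degree logarithmic in the Lipschitz constant suffices.

\begin{theorem}\label{thm:poly}
For $\eta$ and $d$ as in Theorem~\ref{thm:main} there is a constant $C$ with
the following property. For each integer $k\ge45$, the kernel $P$ of
$\Gamma_{\eta,d}$ can be replaced by one that is polynomial in the MF, of
degree at most $Ck$, so that \eqref{eq:main} holds for every perfect-recall
pair whose minor policy is $L$-Lipschitz with $1+L\le e^{k/8}/C$.
\end{theorem}

\paragraph{Finite player games.}
For each $N$, backward induction gives an exact Markov equilibrium of the
finite game. The next result, proved in Appendix~\ref{app:finite}, reconciles
this with Theorem~\ref{thm:main}. Good symmetric policies must be steep enough
to react to the $1/\sqrt N$ fluctuations of the empirical MF, which serve as a
public coin. That such fluctuations can leave randomness in the limit is
familiar from \citet{lacker2020}.

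\begin{theorem}\label{thm:finite}
Consider the $N$-player version of $\Gamma_{\eta,\infty}$.
\begin{enumerate}[(a)]
\item There is $C=C(\eta)$ such that every symmetric pair of $L$-Lipschitz
Markov policies with $1+L\le\sqrt N/C$ has $\Ex_N+\Ex_N^0\ge1-\eta$.
\item If $L_N/\sqrt N\to\infty$, there are symmetric pairs of $L_N$-Lipschitz
Markov policies with $\Ex_N+\Ex_N^0\to0$.
\end{enumerate}
\end{theorem}

\section{The Contest Game}\label{sec:game}

We first describe a short interaction, called a \emph{bout}, in which the
population always leaves a constant gain to a deviator. We then combine bouts
into a contest and derive Theorems~\ref{thm:main} and~\ref{thm:poly}.
Throughout, $\psi\colon[-1,1]\to[0,1]$ is smooth with $\psi\ge3/4$ on
$[3/4,1]$, and
\[
\ell=\max_{[-1,0]}\psi,\qquad \kappa=\frac1{100},\qquad
\gamma=\frac{\kappa^2}{4},\qquad \lambda=\frac{\gamma}{160}.
\]
The main case is $\ell=0$.

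\subsection{A Single Bout}

Minor players choose signs $\alpha$ with average $a$. The major player then
chooses $h\in\{0,1\}$, with $q=\Prob(h=1)$. The population observes
\[
\theta_h=2\psi(-a)-2h\,\psi(a)
\]
and chooses signs $\beta$ with average $c_h$. A player scores
$\alpha(c_h-\frac12)+\beta(c_h+\theta_h)$. If $\ell=0$ and $a\le0$, then
$\theta_0=\theta_1$, so the population cannot see $h$ and $c_0=c_1$.

Let $\rho(v,m)=|v|-mv$, which is nonnegative for $m\in[-1,1]$. A best response
exceeds the population's average score by
\begin{equation}\label{eq:G}
G=\rho(D,a)+(1-q)\,\rho(c_0+\theta_0,c_0)+q\,\rho(c_1+\theta_1,c_1),
\qquad D=(1-q)c_0+qc_1-\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:bout}
Let $\ell\le\kappa/2$, $q\in[0,1]$ and $a,c_0,c_1\in[-1,1]$. Suppose that
$a>0$ or $|c_0-c_1|\le\kappa$. Then $G+|q-\frac13|\ge\gamma$.
\end{lemma}

The proof is in Appendix~\ref{app:bout}. The second choice is a coordination
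game with few equilibria, and for $q=1/3$ no admissible combination of them
makes players indifferent about $\alpha$. Unanimity in $\alpha$ is unstable as
well. For $\ell=0$ and $q=1/3$, the gain $G$ does vanish at $\psi(-a)=1/4$,
$c_0=1$, $c_1=-1/2$. But this point requires reacting to $h$ where $h$ is
invisible.

\subsection{Amplification}

Repeating the bout and rewarding high totals does not suffice, for two
reasons. First, part of the population could best respond every time at the
expense of the rest. We therefore let each player compete only with those who
have the same score, so that exactly half of each group advances. The groups
play one after another, since simultaneous bouts could give them extra
information or randomness. Second, the major player may choose $q\ne1/3$. We
therefore let minor players forecast $h$, a statistical check in the spirit of
\citet{radner1985}. Scoring a forecast reveals $h$, so it is done only in
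randomly audited bouts.

\paragraph{Schedule and states.}
Fix $n\ge1$. There are rounds $i=0,\dots,n-1$, and round $i$ consists of the
bouts $(i,s)$ for $s=i,i-1,\dots,0$, in this order. A bout lasts $B$ steps,
where $B=d+3$ for finite $d$ and $B=4$ for $d=\infty$. The horizon is
$T=Bn(n+1)/2+1$.

The action spaces are $\mathcal U=\{\pm1\}^2$ and $\mathcal U^0=\{0,1\}$. A
minor state is
\[
x=(S,F,\alpha,g,z,\beta)\in\{0,\dots,n\}^2\times\{\pm1\}^4,
\]
initially $(0,0,1,1,1,1)$. Here $S$ is the bout score, $F$ the forecast score,
$g$ a forecast and $z$ a signal. The major state consists of a clock, a
\emph{display} in $\{\bot,0,1\}$ that starts at $\bot$, and a \emph{flag} that
starts lowered. The clock equals $t$, which makes the kernels
time-homogeneous.

\paragraph{Statistics.}
A player is \emph{active} in bout $(i,s)$ if $S=s$. For this bout put
\[
w=\binom is2^{-i}\ge2^{-n},\qquad
f(m)=\frac{1-(1-m/w)^2(1-m)^{2^n}}{m}.
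\]
Then $f$ is a polynomial with $f(w)=1/w$ and $0\le mf(m)\le1$ on $[0,1]$.
Indeed, the subtracted term is at most $1$ for $m\le2w$, and at most
$(2^nm)^2e^{-2^nm}\le1$ otherwise. With $m(\mu)=\mu(S=s)$, define the
polynomials
\[
a(\mu)=f(m(\mu))\sum_{x:S=s}\alpha\,\mu(x),\qquad
c(\mu)=f(m(\mu))\sum_{x:S=s}\beta\,\mu(x),\qquad
\theta(\mu)=2\sum_x z\,\mu(x).
\]
On the whole simplex, $|a|,|c|\le1$ and $|\theta|\le2$. If $m(\mu)=w$, then
$a$ and $c$ are the averages of $\alpha$ and $\beta$ over active players.

\paragraph{Dynamics.}
A bout proceeds as follows. Statistics are evaluated at the current MF, and
components that are not mentioned stay unchanged.
\begin{description}
\item[Step 0.] Each minor player stores her action as $(\alpha,g)$.
\item[Step 1.] Call the major player's action $h$. Each minor player's $z$ is
redrawn with mean $\psi(-a)-h\psi(a)$. With probability $1/2$ the bout is
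\emph{audited} and the display is set to $h$.
\item[Step 2.] Each minor player stores the first coordinate of her action as
$\beta$.
\item[Step 3.] The scores $S$ and $F$ of each active player increase by one,
independently, with probabilities $p_S$ and $p_F$. If the display is $\bot$,
\begin{equation}\label{eq:pS}
p_S=\tfrac12+\tfrac1{20}\Big[(\alpha-a)\big(c-\tfrac12\big)
+(\beta-c)(c+\theta)\Big],\qquad p_F=\tfrac12 .
\end{equation}
If the display is $h\in\{0,1\}$,
\begin{equation}\label{eq:pF}
p_S=\tfrac12,\qquad p_F=\tfrac12+\tfrac12\,g\big(h-\tfrac13\big).
\end{equation}
The display returns to $\bot$.
\end{description}
Any further steps are idle. The bracket in \eqref{eq:pS} has modulus at most
$9$, so these are probabilities. Scores are capped at $n$, which never binds
in play. If the major player plays $1$ outside Step~1, the flag is raised
permanently. This rule keeps her from using delayed actions as a public coin.

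\paragraph{Rewards.}
Rewards are paid only at time $T-1$. Let
$W=\{x:\max(S,F)\ge(\frac12+\lambda)n\}$. If the flag is lowered, a minor
player receives $\mathbf 1_W(x)$ and the major player receives $1-\mu(W)$. If
it is raised, they receive $1$ and $0$. Assumption~\ref{ass} holds, and
$J(\pi,\pi,\pi^0)+J^0(\pi,\pi^0)=1$. Therefore
\begin{equation}\label{eq:sum}
\Ex+\Ex^0=\sup_{\hat\pi}J(\hat\pi,\pi,\pi^0)
+\sup_{\hat\pi^0}J^0(\pi,\hat\pi^0)-1 .
\end{equation}

\subsection{Lower Bounds}

Both suprema in \eqref{eq:sum} are close to one, as we show in
Appendix~\ref{app:dev}.

\begin{proposition}\label{prop:major}
For every $\pi$ we have
$\sup_{\hat\pi^0}J^0(\pi,\hat\pi^0)\ge1-2e^{-2\lambda^2n}$.
\end{proposition}

\begin{proposition}\label{prop:minor}
Let $d\ge1$. Suppose that $\ell=0$, or that $\pi$ is $L$-Lipschitz with
$2^n(1+L)\ell\le\kappa$. Then
$\sup_{\hat\pi}J(\hat\pi,\pi,\pi^0)\ge1-e^{-2\lambda^2n}$ for every $\pi^0$.
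\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:poly}]
Take $n=\lceil2\lambda^{-2}\log(4/\eta)\rceil$, so that
\begin{equation}\label{eq:n}
e^{-2\lambda^2n}\le e^{-\lambda^2n/2}\le\eta/4 .
\end{equation}
By \eqref{eq:sum} and Proposition~\ref{prop:major}, the bound \eqref{eq:main}
holds whenever Proposition~\ref{prop:minor} applies.

Define $\Gamma_{\eta,d}$ by $\psi(a)=e^{-1/(5a)}$ for $a>0$ and $\psi(a)=0$
for $a\le0$. This function is $C^\infty$ and nondecreasing, with
$\psi(3/4)=e^{-4/15}>3/4$ and $\ell=0$. Since $|\mathcal X|=16(n+1)^2$ and
$|\mathcal X^0|=6T$, Theorem~\ref{thm:main} follows.

For Theorem~\ref{thm:poly}, take
$\psi(a)=\Prob\big(\Bin(k,\frac{1+a}2)\ge\frac{3k}4\big)$, a polynomial of
degree at most $k$. Hoeffding's inequality gives $\ell\le e^{-k/8}$, and
$\psi\ge1-e^{-k/32}\ge3/4$ on $[3/4,1]$. The statistics $a,c,\theta$ have
degrees depending only on $n$, so $P$ has degree at most $Ck$.
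Proposition~\ref{prop:minor} applies if $1+L\le\kappa2^{-n}e^{k/8}$.
\end{proof}

\begin{remark}
For $n=1$ and $d\in\{1,\infty\}$ the game has horizon $T=5$. The long horizon
above serves only to push the gap to its extreme value, and we have not
optimized any constants.
\end{remark}

\section{Conclusion and Discussion}

We have determined the worst-case exploitability of M3FGs with perfect recall.
One step of delay in observing the major player moves the optimal guarantee
from $0$ to $1/2$. General learning guarantees for such games therefore need
structural assumptions or additional public information, since neither longer
memory nor finer discretization removes the barrier. Our games are worst-case
constructions, whose sizes and Lipschitz constants grow as $\eta\to0$. The
polynomial result covers only Lipschitz minor policies, and the finite player
result only symmetric Markov policies. It remains to find the optimal
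guarantee at a fixed horizon, and to identify natural classes of games with
hidden major actions in which approximate equilibria exist.

\appendix

\section{Guarantees for All Games}\label{app:upper}

We use the fact that in a finite-horizon finite MDP, a policy that is greedy
for the optimal action-value function is optimal among all history-dependent
randomized policies \citep[Chapter~4]{puterman1994}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) In both cases $y_t$ determines $\omega_t$. Pairs of the form
$\pi_t(u\mid x_t,\omega_t)$, $\pi^0_t(u^0\mid\omega_t)$ are therefore
admissible, and they form a finite product of simplices. Against such a pair,
a minor player faces a finite MDP with state $(x_t,\omega_t)$, and the major
player faces one with state $\omega_t$.

By \eqref{eq:flow}, $\mu_t$ is continuous in $\pi$ for each $\omega_t$. By
backward induction, both optimal action-value functions are continuous in
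$(\pi,\pi^0)$. The correspondence that maps $(\pi,\pi^0)$ to the pairs that
are greedy at every state thus has nonempty convex values and a closed graph.
Kakutani's theorem gives a fixed point, which has $\Ex=\Ex^0=0$.

(b) Fix $u^*\in\mathcal U^0$ and let $\pi^{0,*}$ always play $u^*$. Apply (a)
to the game whose only major action is $u^*$. This gives a policy
$\pi_t(u\mid x_t,x^0_{0:t})$ with
\[
J(\hat\pi,\pi,\pi^{0,*})\le J(\pi,\pi,\pi^{0,*})\quad\text{for all }\hat\pi .
\]
Let $\pi^{0,\mathrm{BR}}$ be a best response to $\pi$ in the original game. It
exists because the major player faces a finite MDP with state $\omega_t$. Let
her privately choose at the outset to follow $\pi^{0,\mathrm{BR}}$ with
probability $p$ and $\pi^{0,*}$ otherwise. Since she has perfect recall, some
policy $\pi^0$ induces the same law of her states and actions
\citep{kuhn1953}.

Given these states and actions, $\mu_t$, $\Lambda_t$ and $\hat\Lambda_t$ do
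not depend on her policy. All objectives under $\pi^0$ are therefore the
corresponding mixtures. A minor deviation gains at most
$p\cdot1+(1-p)\cdot0$, and
$\Ex^0=(1-p)\big(J^0(\pi,\pi^{0,\mathrm{BR}})-J^0(\pi,\pi^{0,*})\big)\le1-p$.
\end{proof}

\section{The Gap in a Single Bout}\label{app:bout}

\begin{proof}[Proof of Lemma~\ref{lem:bout}]
Suppose that $G+|q-\frac13|<\kappa^2/4$. Then $|q-\frac13|<\kappa$, so both
$q$ and $1-q$ exceed $1/4$, and $\rho(c_h+\theta_h,c_h)<\kappa^2$ for $h=0,1$.
Since $\rho(v,m)=|v|(1-m\sgn v)$,
\begin{equation}\label{eq:dich}
c_h+\theta_h>\kappa\ \Rightarrow\ c_h>1-\kappa,\qquad\quad
c_h+\theta_h<-\kappa\ \Rightarrow\ c_h<-1+\kappa .
\end{equation}
As $\theta_0\ge0$, it follows that $c_0\le\kappa$ or $c_0>1-\kappa$.

\paragraph{Case 1: $a\le0$.}
Here $|c_0-c_1|\le\kappa$, so $D$ is within $\kappa$ of $c_0-\frac12$ and
$|D|\ge\frac12-2\kappa$. If moreover $a\le-3/4$, then $\theta_0\ge3/2$. In
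that case \eqref{eq:dich} gives $c_0>1-\kappa$, and so $D>0$.

\paragraph{Case 2: $a>0$.}
Here $\theta_1\le2\ell\le\kappa$, so \eqref{eq:dich} gives $c_1\ge-2\kappa$ or
$c_1<-1+\kappa$. Put $D^*=\frac23c_0+\frac13c_1-\frac12$, so that
$|D-D^*|\le2\kappa$. One of the following holds:
\begin{itemize}
\item $c_0\le\kappa$, and then $D^*\le-\frac16+\kappa$;
\item $c_1<-1+\kappa$, and then $D^*\le-\frac16+\kappa$;
\item $c_0>1-\kappa$ and $c_1\ge-2\kappa$, and then $D^*\ge\frac16-2\kappa$.
\end{itemize}
Hence $|D|\ge\frac16-4\kappa\ge\frac18$. If moreover $a\ge3/4$, then
$\theta_1\le\kappa-3/2$. In that case \eqref{eq:dich} gives $c_1<-1+\kappa$,
and so $D<0$.

\medskip
In both cases $|D|\ge1/8$ and $a\sgn D<3/4$. Therefore
$G\ge\rho(D,a)\ge1/32$, a contradiction.
\end{proof}

\section{Profitable Deviations}\label{app:dev}

We use the Azuma--Hoeffding inequality \citep{hoeffding1963,azuma1967} in the
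following form. If $Z_0,\dots,Z_{n-1}$ are adapted, take values in $[0,R]$,
and have conditional means at least $\bar z$ given the past, then for
$\delta>0$
\begin{equation}\label{eq:azuma}
\Prob\Big(\sum_iZ_i\le n(\bar z-\delta)\Big)\le e^{-2\delta^2n/R^2}.
\end{equation}
In particular, $\Prob(\Bin(n,\frac12)\ge(\frac12+\lambda)n)\le
e^{-2\lambda^2n}$. Below we consider only major histories that can occur under
some major policy. We first record three properties of the contest.

\begin{lemma}\label{lem:binom}
Every minor player is active in exactly one bout of each round. For every
$\pi$ and every major history, the active mass in bout $(i,s)$ is
$\binom is2^{-i}$, and $S$ has law $\Bin(n,\frac12)$ under $\mu_{T-1}$.
\end{lemma}

\begin{proof}
A player who starts round $i$ with $S=s\le i$ is first active in bout $(i,s)$.
Afterwards $S\in\{s,s+1\}$, while the remaining bouts of the round have
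smaller indices. This proves the first claim by induction on $i$.

Suppose $S$ has law $\Bin(i,\frac12)$ under the MF at the start of round $i$.
By the first claim, the active mass in bout $(i,s)$ is $w$. Thus $a$ and $c$
are the averages of $\alpha$ and $\beta$ over active players, and $p_S$
averages to $1/2$ in both \eqref{eq:pS} and \eqref{eq:pF}. Exactly half of
each group advances, so the round ends with the law $\Bin(i+1,\frac12)$.
\end{proof}

\begin{lemma}\label{lem:info}
Fix $\pi$ and $\hat\pi$. Then $\Lambda_t$ and $\hat\Lambda_t$ depend on
$\omega_t$ only through $y_t$. Consequently, given $y_t$, the deviator's
history $\xi_t$ is independent of the entire major history.
\end{lemma}

\begin{proof}
We use induction in \eqref{eq:flow}. The history $y_{t+1}$ determines $y_t$.
The kernel $P$ depends on $u^0_t$ only in Step~1, and there only through the
mean of the new signal. That mean equals $\theta(\mu_{t+1})/2$, so it is
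determined by $y_{t+1}$. This proves the first claim. The second follows
because $\hat\Lambda_t$ is the law of $\xi_t$ given the entire major history.
\end{proof}

Call a major policy \emph{clean} if it plays $0$ outside Step~1. The
\emph{clean version} of $\pi^0$ is the clean policy that agrees with $\pi^0$
in Step~1.

\begin{lemma}\label{lem:clean}
For fixed minor policies, replacing $\pi^0$ by its clean version does not
increase any minor player's objective and does not decrease the major
player's. This holds in both the MF game and the finite game.
\end{lemma}

\begin{proof}
Consider a trajectory up to the final states along which the flag stays
lowered. In the product that gives its probability, the replacement changes
some factors to $1$ and leaves the others unchanged. So its probability does
not decrease. The major player's reward, and one minus a minor player's
reward, are nonnegative and vanish on all other trajectories.
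\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:major}]
Let the major player use the clean policy that draws each $h$ independently
with $\Prob(h=1)=1/3$. Consider a minor player who follows $\pi$. In each
bout, $h$ and the audit are independent of the past and of her forecast $g$.
By \eqref{eq:pS} and \eqref{eq:pF}, her score $F$ increases in each round with
conditional probability $1/2$, so its final law is $\Bin(n,\frac12)$. By
Lemma~\ref{lem:binom} the same holds for $S$. Hence
$\E[\mu_{T-1}(W)]=\Prob(x_{T-1}\in W)\le2e^{-2\lambda^2n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minor}]
By Lemma~\ref{lem:clean} we may assume that $\pi^0$ is clean. Either
hypothesis gives $\ell\le\kappa/2$. Fix a bout starting at time $t$ and a
public history $y_t$ of positive probability.

\paragraph{Part 1: The course of the bout.}
For finite $d$, the major actions disclosed at times $t+1$ and $t+2$ are
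$u^0_{t-d}$ and $u^0_{t+1-d}$, if they exist. Their indices are congruent to
$3$ and $4$ modulo $B=d+3\ge4$. Neither is congruent to $1$, so both actions
equal $0$. For $d=\infty$ nothing is disclosed. In either case $h=u^0_{t+1}$
is not among the actions listed in $y_{t+2}$, since $d\ge1$.

Together with Lemma~\ref{lem:info}, this shows the following. The history
$y_t$ determines $y_{t+1}$. The history $y_t$, the action $h$ and the audit
determine $y_{t+2}$. Finally, $y_{t+2}$ determines $\mu_{t+3}$. We may thus
define, as functions of $y_t$,
\[
a=a(\mu_{t+1}),\qquad q=\Prob(h=1\mid y_t),\qquad
c_h=c(\mu_{t+3})\ \text{ after action $h$ and no audit}.
\]
Steps 1 and 2 leave $S$ and $\alpha$ unchanged, and Step~2 leaves $z$
unchanged. Hence $a(\mu_{t+3})=a$ and $\theta(\mu_{t+3})=\theta_h$.

\paragraph{Part 2: Lemma~\ref{lem:bout} applies.}
Suppose $a\le0$, and compare $h=0$ with $h=1$ without audit. The signal means
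differ by $\psi(a)\le\ell$. The two values of $\Lambda_{t+2}$ are therefore
within $\ell$ of each other, and so are those of $\mu_{t+2}$. All other
entries of $y_{t+2}$ agree. Moreover,
\[
c_h=\frac1w\sum_{\xi\text{ active}}\Lambda_{t+2}(\xi)
\sum_{u\in\mathcal U}u^{(1)}\,\pi_{t+2}(u\mid\xi,y_{t+2}),
\]
where $u^{(1)}$ is the first coordinate of $u$. If $\ell=0$, then $c_0=c_1$.
In the Lipschitz case, $|c_0-c_1|\le(1+L)\ell/w\le\kappa$. So for every value
of $a$, Lemma~\ref{lem:bout} gives $G+|q-\frac13|\ge\gamma$, with $G$ and $D$
as in \eqref{eq:G}.

\paragraph{Part 3: The deviation.}
Let $\hat\pi$ choose
\[
\alpha=\sgn D,\qquad g=\sgn\big(q-\tfrac13\big),\qquad
\beta=\sgn\big(c(\mu_{t+3})+\theta(\mu_{t+3})\big).
\]
This is admissible, because $(\alpha,g)$ is a function of $y_t$ and $\beta$ is
a function of $y_{t+2}$. By Lemma~\ref{lem:info}, given $(y_t,\xi_t)$ the
action $h$ still equals $1$ with probability $q$, and the audit is an
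independent fair coin. If the deviator is active, \eqref{eq:pS} and
\eqref{eq:pF} give
\begin{equation}\label{eq:drift}
\E[p_S+p_F\mid y_t,\xi_t]=1+\frac G{40}+\frac{|q-\frac13|}4
\ge1+\frac\gamma{40}=1+4\lambda .
\end{equation}

\paragraph{Part 4: Concentration.}
Let $Z_i\in[0,2]$ be the increase of her $S+F$ in round $i$. Her active bout
is determined at the start of the round. By \eqref{eq:drift} and the tower
property, $Z_i$ has conditional mean at least $1+4\lambda$ given her private
and the public history at that time. If she ends outside $W$, then
$\sum_iZ_i<(1+2\lambda)n$. By \eqref{eq:azuma} with $R=2$ and
$\delta=2\lambda$, this has probability at most $e^{-2\lambda^2n}$.
\end{proof}

\section{The Lipschitz Threshold in the Finite Game}\label{app:finite}

Here the game is $\Gamma_{\eta,\infty}$, so $\ell=0$ and $B=4$. Constants $C$
depend only on $\eta$ and may change from line to line. By exchangeability,
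the objectives of a minor player and of the major player sum to one under any
symmetric pair. So \eqref{eq:sum} also holds in the finite game.

\begin{lemma}\label{lem:mass}
Under any policies and at all times, the expected $L_1$ distance between the
empirical distribution of $S$ and its deterministic MF counterpart is at most
$C/\sqrt N$. In particular, the active fraction $m$ in each bout satisfies
$\E|m-w|\le C/\sqrt N$.
\end{lemma}

\begin{proof}
The distance is initially zero and changes only in Step~3. Let $A_\alpha$ and
$A_\beta$ be the sums of $\alpha$ and $\beta$ over active players, divided by
$N$. Given the states at Step~3, the fraction of players whose $S$ increases
has mean $m/2$ in an audited bout, and otherwise has mean
\[
\frac m2+\frac{1-mf(m)}{20}
\Big[A_\alpha\big(c-\tfrac12\big)+A_\beta(c+\theta)\Big].
\]
Since $wf(w)=1$, both are within $C|m-w|$ of the MF value $w/2$. The
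conditional variance is at most $1/N$. The claim follows by induction over the
finitely many bouts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(a)]
Under the major policy from the proof of Proposition~\ref{prop:major}, each
minor player's final $F$ is again $\Bin(n,\frac12)$. With
Lemma~\ref{lem:mass} and \eqref{eq:n}, the major player can therefore secure
at least $1-\eta/2-C/\sqrt N$.

For the minor deviation we may assume by Lemma~\ref{lem:clean} that $\pi^0$ is
clean. It remains Markov and $L$-Lipschitz. Suppressing the major state and
action, write
\[
\Phi_t(\mu)=\sum_{x,u}\mu(x)\,\pi_t(u\mid x,x^0,\mu)\,
P(\cdot\mid x,u,x^0,u^0,\mu).
\]
This map is $C(1+L)$-Lipschitz. In Step~1 it is $C$-Lipschitz, because minor
actions are ignored there. Given the past and the current major action, the
next minor states are independent. If at most one minor player deviates, then
conditionally
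\begin{equation}\label{eq:sample}
\E\big\|\mu^N_{t+1}-\Phi_t(\mu^N_t)\big\|
\le\sqrt{|\mathcal X|/N}+2/N .
\end{equation}

Condition on the past at the start $t$ of a bout. Define the predictions
$\nu_1=\Phi_t(\mu^N_t)$, $\nu_2^h=\Phi_{t+1}(\nu_1)$ under the major action
$h$, and $\nu_3^h=\Phi_{t+2}(\nu_2^h)$ without audit. Put
\[
a=a(\nu_1),\qquad q=\pi^0_{t+1}(1\mid x^0_{t+1},\nu_1),\qquad
c_h=c(\nu_3^h).
\]
If $a\le0$, then $\nu_2^0=\nu_2^1$ and $c_0=c_1$. So Lemma~\ref{lem:bout}
applies. Let player~1 choose $\alpha=\sgn D$, $g=\sgn(q-\frac13)$ and
$\beta=\sgn v'$, where $v'=(c+\theta)(\Phi_{t+2}(\mu^N_{t+2}))$. This is a
Markov policy.

By \eqref{eq:sample}, the probability of $h=1$ given $\mu^N_{t+1}$ differs
from $q$ by at most $CL/\sqrt N$ in mean. Since $p_S+p_F$ is bounded, we may
compute its expectation as if $h$ were drawn independently with parameter $q$,
at a cost of $CL/\sqrt N$. For each $h$, \eqref{eq:sample} then gives
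$\E\|\mu^N_{t+2}-\nu_2^h\|\le C/\sqrt N$. Without audit, both
$\Phi_{t+2}(\mu^N_{t+2})$ and $\mu^N_{t+3}$ are thus within $C(1+L)/\sqrt N$
of $\nu_3^h$ in mean. The statistics $a,c,\theta$ are Lipschitz, and
$v\sgn v'\ge|v|-2|v-v'|$ for $v=(c+\theta)(\mu^N_{t+3})$. As in
\eqref{eq:drift}, if player~1 is active we obtain
\[
\E[p_S+p_F]\ge1+4\lambda-C(1+L)/\sqrt N .
\]

If $(1+L)/\sqrt N$ is small enough in terms of $\eta$, the right side is at
least $1+3\lambda$, and the major player secures at least $1-3\eta/4$. By
\eqref{eq:azuma} with $R=2$ and $\delta=\lambda$, player~1 then secures at
least $1-e^{-\lambda^2n/2}\ge1-\eta/4$. Now \eqref{eq:sum} gives
$\Ex_N+\Ex^0_N\ge1-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(b)]
Let the major player use the clean policy that draws each $h$ independently
with $\Prob(h=1)=1/3$. Let $\zeta$ be the $1/4$-quantile of the standard
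normal law. Minor players choose $(\alpha,g)$ uniformly, and choose $\beta$
with mean
\[
b(\mu)=\max\Big\{-1,\ \min\Big\{1,\ L_N\Big(\frac{\theta(\mu)}2
-\frac\zeta{\sqrt N}\Big)\Big\}\Big\}.
\]
Unused action coordinates are fixed. These policies are $L_N$-Lipschitz.

\paragraph{Part 1: Reduction to one bout.}
Let $V_i(S,F)$ be the probability of ending in $W$ from the scores $(S,F)$ at
the start of round $i$, if all remaining increments were independent fair
coins. Put $V^*=V_0(0,0)$. By \eqref{eq:sum}, it suffices to show that a
deviating minor player obtains at most $V^*+o(1)$, and a deviating major
player at most $1-V^*+o(1)$. By Lemma~\ref{lem:clean} we may take the major
deviation to be clean.

For an active player in round $i$, the expected change from $V_i$ to
$V_{i+1}$, given the states at Step~3, is
\begin{equation}\label{eq:incr}
\delta^S\big(p_S-\tfrac12\big)+\delta^F\big(p_F-\tfrac12\big).
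\end{equation}
There is no product term, because one of $p_S,p_F$ equals $1/2$. The
coefficients depend only on $i$ and her scores at the start of the bout. They
lie in $[0,1]$, because $V_{i+1}$ is nondecreasing in both scores. Her
probability of ending in $W$ equals $V^*$ plus the expected sum of
\eqref{eq:incr} over her active bouts.

\paragraph{Part 2: The public coin.}
Condition on the past at the start of a bout. By Lemma~\ref{lem:mass} we may
assume $|m-w|\le N^{-1/4}$, discarding an event of probability $o(1)$. All
estimates below are uniform over such pasts and over the deviation.

At least $N-1$ players draw $\alpha$ as independent fair signs, so
$\E[a^2]\le C/N$. Since $\psi$ is smooth and vanishes on $[-1,0]$, the signal
mean has modulus at most $Ca^2$ for both values of $h$. We can therefore
couple the $N$ new signals with independent fair signs, independent of all
earlier choices and of the audit, so that the expected number of disagreements
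is at most $C$.

The central limit theorem and $\sqrt N/L_N\to0$ now give $b=1$ with
probability $3/4+o(1)$ and $b=-1$ with probability $1/4+o(1)$. This holds
whichever $(\alpha,g)$ player~1 has chosen. On these two events every
conforming player picks $\beta=b$, so $c=b+o(1)$. Also $a\to0$ and
$\theta\to0$ in probability. Up to an error that is bounded and tends to zero
in probability, uniformly over active players, the bracket in \eqref{eq:pS}
equals
\begin{equation}\label{eq:bracket}
\alpha\big(b-\tfrac12\big)+(\beta b-1).
\end{equation}

\paragraph{Part 3: The two deviations.}
Suppose minor player~1 deviates. The first term of \eqref{eq:bracket} has mean
$o(1)$ and the second is nonpositive. Also $\E[g(h-\frac13)]=0$. So
\eqref{eq:incr} has mean at most $o(1)$. Summing over the finitely many bouts,
she obtains at most $V^*+o(1)$.

Suppose the major player deviates. Then all $\alpha_j$ and $g_j$ are
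independent fair signs, and the coefficients $\delta^S_j,\delta^F_j$ are fixed
by the past. Hence
\[
\frac1N\sum_{j\text{ active}}\delta^S_j\alpha_j
\qquad\text{and}\qquad
\frac1N\sum_{j\text{ active}}\delta^F_jg_j
\]
have second moments at most $1/N$. With probability $1-o(1)$ we also have
$\beta_jb=1$ for all $j$. By \eqref{eq:pF} and \eqref{eq:bracket}, the sum of
\eqref{eq:incr} over active players, divided by $N$, tends to zero in mean
however $h$ is chosen. Thus $\E[\mu^N_{T-1}(W)]=V^*+o(1)$, and the major
player obtains $1-V^*+o(1)$.
\end{proof}

\end{document}
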